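# Limits of box coverings for global minimization under the coordinatewise Vanderbei condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case number of evaluations needed to minimize, with accuracy ε, a function of two variables that satisfies the Vanderbei condition in each variable separately. Let $N$ be the number needed by the best covering method that discards at most one box per evaluation. We construct a fixed class of functions and a sequence of accuracies for which an explicit algorithm needs only $O(N/\sqrt{\log N})$ evaluations. We also prove that, for every such class and every accuracy, any deterministic algorithm needs $\Omega(N/\log^{\theta}N)$ evaluations, where $\theta<1$ is an absolute constant. On the same example random search needs $\Theta(N/\log N)$ evaluations, so the three complexities have different orders. Both bounds come from estimates for coverings of the square by hyperbolic crosses. The best exponent lies in $[1/2,1)$ and is not determined.

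## 1. Introduction

A guarantee in global optimization requires a bound on how fast the objective function can change. Vanderbei [1] proposed the bound
$$|f(x)-f(y)|\le L(\eta)\|x-y\|+\eta\qquad(\eta>0),$$
which holds with a suitable $L$ for every continuous function on a box. Arutyunova, Dulliev and Zabotin [2] based two multivariable algorithms on it, both descended from Evtushenko's non-uniform covering method [3]. Each evaluation in these algorithms is used to discard at most one box. The question of this paper is how much can be gained by giving up that principle.

By Sukharev's argument [4], the optimal worst-case number of evaluations is a covering number. When the condition is stated in a norm, a grid of boxes is therefore optimal up to a constant factor. Instance-dependent bounds for Lipschitz functions in a norm can be found in [5, 6].

Often, however, $L(\eta)$ is assembled from one-variable estimates. The bound for the fourth test function of [2], for example, uses an estimate for the arcsine at the argument $\eta/2$. If the one-variable estimates are kept separate, the set excluded by an evaluation need not be convex. In the plane it can be close to the hyperbolic cross $\{|xy|\le v\}$.

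This leads to a geometric problem. Let $H(v)$ be the least size of a set $S\subset[0,1]^2$ such that every $(x,y)\in[0,1]^2$ satisfies $|x-p^1|\,|y-p^2|\le v$ for some $p\in S$. We prove that, for $0<v\le 1/2$,
$$\frac{c}{v\log^{\theta}(1/v)}\ \le\ H(v)\ \le\ \frac{8}{v\sqrt{\log(1/v)}},\tag{1}$$
where $c>0$ and $\theta<1$ are absolute constants. Throughout, $\log$ has base 2.

The standard bounds are of order $1/v$ from above, given by a grid or by a union bound for random points, and of order $1/(v\log(1/v))$ from below, given by comparing areas. Lattices do not help: by the theorem of Davenport [7] (see also [8]), a lattice covering of the plane by these crosses has at least $c/v$ points per unit area. Bukh, Matoušek and Nivasch [9] use unions of boxes of equal area in their lower bound for weak ε-nets. They need half of the boxes at some point to be empty, whereas here all must be empty. The digital analogue of the problem is covering in the Niederreiter–Rosenbloom–Tsfasman metric [10]. To our knowledge, neither standard bound for $H(v)$ had been improved in order.

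The idea of the upper bound is to keep only those points of the van der Corput–Hammersley set whose binary word has equally many zeros and ones, and to add their mirror images. The proof adapts the intermediate value argument behind Knuth's balanced codes [11].

For the lower bound we construct a tiling of the square by dyadic rectangles in which many tiles lie close to $S$, while each point of $S$ is close to few of them. Such tilings, and the fact that a dyadic covering need not contain one, are discussed in [12]. The main work is a martingale argument that gains a fixed factor at each step of a recursion.

We then apply these results to several function classes, including Hölder classes with a small exponent. All statements concern the worst case over a class, and the gains are asymptotic. For more than two variables we obtain only the bounds given by volume and by random sampling.

## 2. Problem statement and description of the algorithm

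Let $P=[0,1]^n$, and let functions $L_1,\dots,L_n:(0,\infty)\to[0,\infty)$ be given. All boxes have edges parallel to the axes. The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ depend only on $n$.

**Definition 1.** *A function $f:P\to\mathbb R$ satisfies the coordinatewise Vanderbei condition if*
$$|f(x)-f(y)|\le L_i(\eta)|x^i-y^i|+\eta$$
*for all $i$, all $\eta>0$ and all $x,y\in P$ that differ only in the $i$-th coordinate.*

Put
$$\omega_i(t)=\inf_{\eta>0}\,(L_i(\eta)t+\eta),\qquad d(x,y)=\sum_{i=1}^n\omega_i(|x^i-y^i|).$$
Each $\omega_i$ is continuous, concave and nondecreasing, with $\omega_i(0)=0$. Every such function on $[0,1]$ arises in this way, being the infimum of its supporting lines. Thus $d$ is a pseudometric, and the class of Definition 1 is
$$\mathcal V=\{f:\ |f(x)-f(y)|\le d(x,y)\ \text{for all }x,y\in P\}.$$

An algorithm evaluates $f\in\mathcal V$ at adaptively chosen points of $P$. It *succeeds* if the smallest value found, the record $F$, satisfies $F\le\min_Pf+\varepsilon$. A *ball* means a set $\{x\in P:d(x,p)\le\varepsilon\}$ with $p\in P$.

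**Definition 2.** *$N_{\rm det}$ is the least number of evaluations with which a deterministic algorithm succeeds on every $f\in\mathcal V$. $N_{\rm ran}$ is the least number with which a randomized algorithm succeeds on every $f\in\mathcal V$ with probability at least $2/3$. $N_{\rm box}$ is the least number of boxes that cover $P$, each box being contained in a ball.*

A covering method may discard a box $Q$ on the basis of an evaluation at $p$ if $f(p)-d(x,p)\ge F-\varepsilon$ for all $x\in Q$. For a constant function, this says that $Q$ lies in a ball. So a method that discards at most one box per evaluation needs at least $N_{\rm box}$ evaluations, whatever its splitting rule and traversal order. The same is true of any product grid.

Finally, put
$$v=v(\varepsilon)=\max\Big\{t_1\cdots t_n:\ t\in[0,1]^n,\ \sum_i\omega_i(t_i)\le\varepsilon\Big\}.\tag{2}$$
The following facts are standard. Part (a) is the argument of [4].

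**Proposition 1.**

*(a) $N_{\rm det}$ is the least number of balls that cover $P$.*

*(b) $2^{-n}/v\le N_{\rm box}\le 1/v$.*

*(c) $N_{\rm det}\ge N_{\rm ran}\ge c_n/(v\log^{n-1}(2/v))$.*

**Proof.** (a) Evaluating at the centres of a covering succeeds. Conversely, run an algorithm on $f=0$, and suppose that some $z$ is at distance at least $r>\varepsilon$ from all trial points. The function $f_z=\min\{0,d(\cdot,z)-r\}$ belongs to $\mathcal V$ and produces the same run, on which the algorithm fails.

(b) If a box lies in a ball, it has a vertex that differs from the centre of the ball by at least half an edge in each coordinate. So its volume is at most $2^nv$. For the upper bound, take $t$ attaining (2) and divide the $i$-th edge of $P$ into $\lceil 1/(2t_i)\rceil\le1/t_i$ equal parts.

(c) Fix $r>\varepsilon$ and choose $z$ uniformly in $P$. For fixed random choices, success on $f_z$ requires $z$ to be within distance $r$ of a point tried on $f=0$. By (2), each trial point accounts for volume at most
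$$\operatorname{vol}\Big\{u\in[-1,1]^n:\prod_i|u^i|\le v(r)\Big\}\le C_n\,v(r)\log^{n-1}(2/v(r)).$$
By compactness, $v(r)\to v(\varepsilon)$ as $r\downarrow\varepsilon$. □

Until Section 4 we take $n=2$ and write points as $z=(x,y)$.

Let $k\ge2$ be even. Call a word $u\in\{0,1\}^k$ *balanced* if it has exactly $k/2$ ones. In binary notation, put
$$p(u)=(0.u_1u_2\ldots u_k,\ \ 0.u_ku_{k-1}\ldots u_1).$$
Let $S_k$ consist of the points $p(u)$ with $u$ balanced, together with their images under $(x,y)\mapsto(1-x,y)$. Then
$$|S_k|\le2\binom{k}{k/2}\le \frac{2^{k+1}}{\sqrt k}.$$

**Algorithm**

**Step 0.** Choose an even $k\ge2$ and a number $0<\tau\le2^{-k/2}$ such that
$$\omega_1(\tau2^{s})+\omega_2(\tau2^{-s})\le\varepsilon\quad\text{for all integers }|s|\le k/2.\tag{3}$$

**Step 1.** Divide $P$ into $M^2$ equal squares, where $M=\lceil 2^{-k/2}/\tau\rceil$.

**Step 2.** In each square, evaluate $f$ on the copy of $S_k$ scaled by $1/M$.

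**Step 3.** Return the best trial point.

***Comments on the algorithm***

**1.** Condition (3) says that one evaluation excludes $k+1$ boxes of equal area and different shapes. The algorithm uses all of them, although their shapes correspond to different choices of $\eta$ in the two variables.

**2.** The trial points do not depend on $f$. They can be evaluated in parallel, and no list of boxes is stored.

**Proposition 2.** *For every $(x,y)\in[0,1]^2$ there are $p\in S_k$ and $j\in\{0,\dots,k\}$ such that*
$$|x-p^1|\le2^{-j},\qquad|y-p^2|\le2^{j-k}.\tag{4}$$
*Under the conditions of Step 0, the algorithm succeeds on every $f\in\mathcal V$ with at most $8/(\tau^2\sqrt k)$ evaluations.*

**Proof.** Take binary expansions $x=0.\xi_1\ldots\xi_k\ldots$ and $y=0.\zeta_k\ldots\zeta_1\ldots$, and let $|\cdot|$ count the ones in a word. Replacing $x$ by $1-x$ complements $\xi$ and preserves $S_k$. We may therefore assume that $k/2$ lies weakly between $|\xi|$ and $|\zeta|$.

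Consider the words
$$u^{(j)}=\xi_1\ldots\xi_j\zeta_{j+1}\ldots\zeta_k,\qquad j=0,\dots,k.$$
They lead from $\zeta$ to $\xi$, and $|u^{(j)}|$ changes by at most one at each step. So some $u^{(j)}$ is balanced. The point $p(u^{(j)})$ shares its first $j$ digits with $x$ in the first coordinate, and its first $k-j$ digits with $y$ in the second. This gives (4).

After scaling by $1/M$, the two distances are at most $\tau2^s$ and $\tau2^{-s}$, where $s=k/2-j$. By (3), the balls around the trial points cover $P$. Finally, $M\le2^{1-k/2}/\tau$, so $M^2|S_k|\le8/(\tau^2\sqrt k)$. □

Taking the least even $k$ with $2^{-k}\le v$ gives the upper bound in (1).

## 3. A lower bound for all deterministic algorithms

**Proposition 3.** *There are absolute constants $\theta<1$ and $c>0$ such that*
$$H(v)\ge \frac{c}{v\log^\theta(2/v)}\qquad(0<v\le1).$$
*Consequently, for $n=2$, all $L_1,L_2$ and all $\varepsilon>0$,*
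$$N_{\rm det}\ge\frac{c\,N_{\rm box}}{\log^\theta(2N_{\rm box})}.\tag{5}$$

The proof uses two lemmas, for which we need some notation. Fix an integer $k\ge1$. Dyadic intervals are taken half-open.

For integers $0\le a\le b\le k$, an *$[a,b]$-box* is a dyadic rectangle in $[0,1)^2$ of width $2^{-a}$ and height $2^{b-k}$. The square is the $[0,k]$-box. A $[j,j]$-box is called a *tile of level $j$*, and it has area $2^{-k}$. If $a<b$, a vertical cut halves an $[a,b]$-box into two $[a+1,b]$-boxes, and a horizontal cut halves it into two $[a,b-1]$-boxes.

A *subdivision* is obtained by repeating such cuts. The direction of a cut, and the decision to stop, may depend on the box. A subdivision has *at most $\rho$ runs* if the direction changes fewer than $\rho$ times on the way to any final box. It is *complete* if all final boxes are tiles. In that case $T(z)$ denotes the level of the final tile containing $z$.

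A *colouring* is a sequence of functions $\varphi_0,\dots,\varphi_k:[0,1)^2\to\{0,1\}$ such that $\varphi_j$ is constant on each tile of level $j$. For an integer interval $I=[s,s']\subset[0,k]$, let $e(I)$ be the indicator of the set $\{\varphi_s=0,\ \varphi_{s'}=1\}$. For other intervals put $e(I)=0$. Clearly,
$$e([s,s''])\le e([s,s'])+e([s',s''])\qquad(s\le s'\le s'').\tag{6}$$
In a complete subdivision, a point is called *good* if $e([T-1,T])=1$ or $e([T,T+1])=1$ at that point.

We shall use the following observation several times.

(∗) On an $[a,b]$-box, $\varphi_s$ depends only on $y$ if $s\le a$, and only on $x$ if $s\ge b$.

**Lemma 1.** *There are absolute constants $\theta_0<1$ and $c_0>0$ with the following property. Let $Q$ be an $[a,b]$-box with $w=b-a=2^r$, let $\mu$ be a finite product measure on $Q$, and let a colouring be given. Then $Q$ has a complete subdivision with at most $3r+2$ runs such that*
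$$\mu\{\text{good points}\}\ge c_0\,w^{-\theta_0}\,\mu\{e([a,b])=1\}.$$

With exponent 1 in place of $\theta_0$, this follows from (6) by averaging. We show that averaging cannot be nearly optimal. If it were, the colour would change from 0 to 1 in both the first and the last quarter of $[a,b]$ with probability bounded away from zero. These extra changes would improve the average.

**Proof.** Let $t$ be a large power of two, to be fixed at the end. Put
$$\delta=t^{-3},\qquad K=t^{1/3},\qquad c_0=1/t,$$
and define $\theta_0<1$ by $t^{1-\theta_0}=1+\delta$. For large $t$ we have $4^{\theta_0}\ge3$. Below, $o(1)$ denotes a quantity that tends to zero as $t\to\infty$, uniformly in all other data.

We use induction on $r$ and shift the indices so that $[a,b]=[0,w]$. By (∗), the set $\{e([0,w])=1\}\cap Q$ is a product set. Restricting $\mu$ to it and normalizing, we may assume that $\mu$ is a product probability measure and that $e([0,w])=1$ almost surely.

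If $w\le t$, then (6) gives a level $j$ with $\mathsf E\,e([j-1,j])\ge1/w\ge c_0$. The subdivision into tiles of level $j$ takes two runs and suffices. From now on let $w>t$.

A *selection* is a subdivision of $Q$ with at most three runs, together with an interval $I\subset[0,w]$ for each final box. We require that the length $|I|$ be a power of two smaller than $w$, and that one of the following hold:

- the final box is an $I$-box;
- $|I|=1$ and the final box is a tile whose level is an endpoint of $I$.

Given a selection, apply the induction hypothesis in each final box of the first kind. In a box of the second kind, all points with $e(I)=1$ are already good. We get a complete subdivision with at most $3r+2$ runs whose good points have measure at least $c_0\mathsf E[\,|I|^{-\theta_0}e(I)]$. It therefore suffices to obtain a contradiction from the assumption
$$\mathsf E\big[(w/|I|)^{\theta_0}e(I)\big]\le1\quad\text{for every selection.}\tag{7}$$

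Put $\ell=w/t$, $I_i=[(i-1)\ell,i\ell]$ and $e_i=e(I_i)$ for $1\le i\le t$. Call $i$ *left* if $i\le t/4$, *right* if $i>3t/4$, and *middle* otherwise. For selections that use only the intervals $I_i$, (7) reads
$$t\,\mathsf E\,e(I)\le1+\delta.\tag{8}$$

*1. Two changes of colour are unlikely.* Let $Z=\sum_ie_i$. By (6), $Z\ge1$. By (8), $t\,\mathsf Ee_i\le1+\delta$ for every $i$. Hence
$$\mathsf P(Z\ge2)\le\mathsf E(Z-1)\le\delta,\qquad t\,\mathsf Ee_i\ge1-t\delta.\tag{9}$$
Let $\mathcal G$ be the σ-algebra generated by the $[w/4,3w/4]$-boxes, and put
$$A=\mathsf E\Big[\sum_{i\text{ left}}e_i\,\Big|\,\mathcal G\Big],\qquad A'=\mathsf E\Big[\sum_{i\text{ right}}e_i\,\Big|\,\mathcal G\Big].$$
By (∗), the two sums are conditionally independent given $\mathcal G$. Their product is at most $t^2$ and vanishes unless $Z\ge2$. Therefore
$$\mathsf E[AA']\le t^2\delta=1/t.\tag{10}$$

Next put
$$W=2\,\mathsf P(e_i=1\text{ for some middle }i\mid\mathcal G)\in[0,2].$$
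The indicator of this event is at least $\sum_{i\text{ middle}}e_i-(Z-1)$, so (9) gives $\mathsf EW\ge1-o(1)$. On each atom of $\mathcal G$, some middle index $i$ satisfies $t\,\mathsf E[e_i\mid\mathcal G]\ge W$.

*2. Comparing a left interval with the middle.* For $0\le s\le w/4$, let $\mathcal F_s$ be generated by the $[s,3w/4]$-boxes. This filtration ends with $\mathcal G$. For left $i$ put
$$\pi_i=\mathsf E[e_i\mid\mathcal F_{(i-1)\ell}],\qquad W_i=\mathsf E[W\mid\mathcal F_{(i-1)\ell}],\qquad W_*=\min_{i\text{ left}}W_i.$$

Fix a left $i$ and consider the following selection. Cut horizontally to the $[0,3w/4]$-boxes, and then vertically to the atoms of $\mathcal F_{(i-1)\ell}$. Where $t\pi_i\ge W_i$, select $I_i$. Elsewhere continue vertically to the atoms of $\mathcal G$ and select the best middle interval. In both cases the selected boxes are reached by vertical cuts followed by horizontal ones, so there are at most three runs.

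By (8), $\mathsf E\max\{t\pi_i,W_i\}\le1+\delta$. Together with (9), this gives $\mathsf E(W_i-t\pi_i)_+\le(t+1)\delta$. Summing over the $t/4$ left indices and dividing by $t$, we get
$$\mathsf E\Big(\frac{W_*}{4}-\sum_{i\text{ left}}\pi_i\Big)_+=o(1).\tag{11}$$

*3. The variable $A$ is close to $\sum\pi_i$.* For $I=[s,s']\subset[0,w/4]$ put $D(I)=\mathsf E[e(I)\mid\mathcal G]$. On an atom of $\mathcal F_{s'}$, the function $e(I)$ depends only on $y$. Since $\mu$ is a product measure, it follows that $D(I)=\mathsf E[e(I)\mid\mathcal F_{s'}]$.

Let $\sigma$ be the first $s\in[0,w/4]$ at which one of the following holds, with $\sigma=\infty$ if there is none:

- $s\ge1$ and $D([s-1,s])>Kw^{-\theta_0}$;
- $\mathsf E[e([s,s+\lambda])\mid\mathcal F_s]>K(\lambda/w)^{\theta_0}$ for some power of two $\lambda\le\ell$ with $s+\lambda\le w/4$.

This is a stopping time. Cut horizontally to the $[0,3w/4]$-boxes, cut vertically until time $\sigma$, and select an interval that caused the stop. Horizontal cuts then lead to tiles of level $\sigma$ in the first case, and to $[\sigma,\sigma+\lambda]$-boxes in the second. If $\sigma=\infty$, select any middle interval. Applying (7) to this selection gives
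$$\mathsf P(\sigma<\infty)\le1/K.\tag{12}$$

Put $D^*([s,s'])=D([s,s'])\mathbf 1\{\sigma>s'\}$. We claim that
$$\mathsf E\,D^*(I)^2\le2K^2(|I|/w)^{2\theta_0}\tag{13}$$
whenever $I\subset[0,w/4]$ and $|I|\le\ell$ is a power of two. The proof is a doubling argument of the kind used in stochastic sewing [13].

For $|I|=1$, (13) follows from the definition of $\sigma$. Now let $I$ have halves $I'$ and $I''$ of length $\lambda$, with common endpoint $s$, and put $\kappa=K(\lambda/w)^{\theta_0}$. By (6), $D^*(I)\le D^*(I')+D^*(I'')$. The first term is $\mathcal F_s$-measurable, and the definition of $\sigma$ gives
$$\mathsf E[D^*(I'')\mid\mathcal F_s]\le\kappa,\qquad\mathsf E\,D^*(I')\le\kappa.$$
So $\mathsf E\,D^*(I)^2\le2\kappa^2+2\kappa^2+2\kappa^2\le2\cdot4^{\theta_0}\kappa^2$, which proves (13).

Let $\chi_i=\mathbf 1\{\sigma>(i-1)\ell\}$ and
$$\Delta=\sum_{i\text{ left}}\chi_i\,(D(I_i)-\pi_i).$$
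This is a sum of martingale differences. Since $D\le1$,
$$\chi_iD(I_i)^2\le D^*(I_i)^2+\mathbf 1\{(i-1)\ell<\sigma\le i\ell\}.$$
By (12) and (13),
$$\mathsf E\Delta^2\le\tfrac12K^2t^{1-2\theta_0}+1/K=o(1).$$
On $\{\sigma=\infty\}$ we have $\Delta=A-\sum\pi_i$. Combining this with (11), (12) and Markov's inequality, we obtain
$$\mathsf P\big(A\ge W_*/4-1/64\big)=1-o(1).\tag{14}$$

*4. The contradiction.* Stop the martingale $(W_i)$ when it is first at most $1/8$. This shows that $\mathsf E[W\mathbf 1\{W_*\le1/8\}]\le1/8$. Since $W\le2$, (14) yields
$$\mathsf E\big[W\mathbf 1\{A<1/64\}\big]\le1/8+o(1).$$

Now interchange $x$ and $y$, and replace $\varphi_s$ by $1-\varphi_{w-s}$. This preserves assumption (7) and the variable $W$, and it interchanges $A$ and $A'$. So the same estimate holds for $A'$.

As $\mathsf EW\ge1-o(1)$ and $W\le2$, both $A$ and $A'$ are at least $1/64$ with probability at least $3/8-o(1)$. For a sufficiently large absolute constant $t$, this contradicts (10). □

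A point lies in only one tile of a subdivision, but it may be close to tiles of many levels. The next lemma shows that this has little effect when there are few runs. Its proof includes a standard estimate for the overlap of dilated disjoint intervals.

**Lemma 2.** *Let a complete subdivision of the square have at most $\rho$ runs. For $p\in[0,1]^2$ put*
$$\Gamma_p=\{z=(x,y):\ |x-p^1|\le4\cdot2^{-T(z)},\ \ |y-p^2|\le4\cdot2^{T(z)-k}\}.$$
*Then, for every finite $S\subset[0,1]^2$ and every integer $m\ge1$,*
$$\operatorname{area}\bigcup_{p\in S}\Gamma_p\le3\rho\,2^{-m}+C\rho\,m^2\,2^{-k}|S|.$$

**Proof.** Grouping the cuts into runs gives nested partitions $\Pi_0,\dots,\Pi_\rho$, leading from the square to the tiles. In passing from $\Pi_{g-1}$ to $\Pi_g$, each box is cut in at most one direction.

Consider a box that is cut vertically; the horizontal case is symmetric. Its horizontal side $J_0$ is partitioned into intervals $J$. Let $17J$ be the closed concentric interval of length $17|J|$, and put $\nu=\sum_J\mathbf 1_{17J}$.

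Expand $\nu^m$ and order the intervals in each term by nonincreasing length. If $|J'|\le|J|$ and $17J'$ meets $17J$, then $J'\subset35J$. So the intervals $J'$ that can follow a given $J$ in a nonzero term have total length at most $35|J|$. Summing from the last interval to the first gives
$$\int\nu^m\le m!\cdot17\cdot35^{m-1}|J_0|\le(35m)^m|J_0|.$$
Hence $\nu>70m$ on a set of length at most $2^{-m}|J_0|$.

Call a point $(x,y)$ of this box *exceptional* if $\nu(x)>70m$, or if $x$ is within $2^{-m}|J|$ of an endpoint of its own interval $J$. Let $E$ be the set of points that are exceptional in some box of some partition. Its area is at most $3\rho2^{-m}$.

Fix $p$, and choose nested boxes $Q_g\in\Pi_g$ whose closures contain $p$. Let $z\in\Gamma_p\setminus E$ lie in $Q_{g-1}\setminus Q_g$. Suppose that $Q_{g-1}$ is cut vertically, and let $J$ be the interval containing $x$. The number $p^1$ is not an interior point of $J$, so
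$$2^{-m}|J|<|x-p^1|\le4\cdot2^{-T(z)}\le4|J|.\tag{15}$$
For a given $J$, this leaves at most $m+2$ values of $T(z)$.

Among the intervals $J$ that occur for these $p$ and $g$, take a shortest one, and let $x_0$ be the abscissa of a corresponding point. By (15), $x_0$ is within $8|J|$ of every interval $J$ that occurs. So the number of these intervals is at most $\nu(x_0)\le70m$.

Thus $T$ takes at most $1+70\rho m(m+2)$ values on $\Gamma_p\setminus E$, where the term 1 accounts for the tile $Q_\rho$. Each value contributes area at most $64\cdot2^{-k}$. □

**Proof of Proposition 3.** Let $S$ be a set as in the definition of $H(v)$. Choose $k$ with $2^{-k-2}<v\le2^{-k-1}$. Since $|S|\ge1$, we may assume that $k$ is large.

Call a tile of level $j$ *marked* if (4) holds for some point $(x,y)$ of the tile and some $p\in S$. Every point lies in a marked tile. Indeed, take $p$ with $|x-p^1||y-p^2|\le v$, and the largest $j\le k$ with $|x-p^1|\le2^{-j}$. If $j=k$, the second inequality in (4) is trivial. Otherwise $|y-p^2|\le2^{j+1}v\le2^{j-k}$.

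Define a colouring recursively. A tile of level 0 has colour 1 if and only if it is marked. A tile of level $j\ge1$ has colour 1 if and only if it is marked or both tiles of level $j-1$ that meet it have colour 1. This colouring has two properties.

First, if $e([j-1,j])=1$ at $z$, then the tile of level $j$ containing $z$ is marked. So, in any complete subdivision, a good point $z$ lies in a marked tile of level $T(z)$ or $T(z)+1$. In either case $z\in\bigcup_{p\in S}\Gamma_p$.

Second, $\varphi_k\equiv1$. Otherwise there would be unmarked tiles $R_k,\dots,R_0$, of levels $k,\dots,0$, in which consecutive tiles intersect. Their horizontal sides are nested, and so are their vertical sides. They would therefore have a common point, and this point would lie in no marked tile.

Each point of $S$ marks at most three tiles of level 0. If $\{\varphi_0=1\}$ has area at least $1/2$, then $|S|\ge2^k/6$ and we are done.

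Otherwise, divide $[0,k]$ into at most $1+\log k$ consecutive intervals whose lengths are powers of two. By (6), one of them, say $[a,b]$, satisfies
$$\operatorname{area}\{e([a,b])=1\}\ge\frac1{2(1+\log k)}.$$
Cut the square into $[a,b]$-boxes, using two runs, and apply Lemma 1 to Lebesgue measure in each box. The resulting subdivision has at most $3\log k+4$ runs. Lemma 2 with $m=\lceil2\log k\rceil$ gives
$$\frac{c_0k^{-\theta_0}}{2(1+\log k)}\le\frac{C\log k}{k^2}+C\,2^{-k}|S|\log^3k.$$
For large $k$, this implies $|S|\ge c\,2^kk^{-\theta_0}/\log^4k$. The bound for $H(v)$ follows with any fixed $\theta\in(\theta_0,1)$.

Finally, by (2), the inequality $d(z,p)\le\varepsilon$ implies $|x-p^1||y-p^2|\le v(\varepsilon)$. So Proposition 1(a) gives $N_{\rm det}\ge H(v(\varepsilon))$, and Proposition 1(b) gives (5). □

## 4. Examples

In each of the following examples, all variables have the same modulus $\omega$. The first is a Hölder class. The second is a fixed class in which the gain over box coverings tends to infinity as $\varepsilon\to0$. The third attains a gain of at least $c\sqrt{\log N_{\rm box}}$.

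| No. | $\omega(t)$ | Accuracy | Lower bound for $N_{\rm box}/N_{\rm det}$ |
|---|---|---|---|
| 1 | $t^\alpha$, $0<\alpha\le1$ | $0<\varepsilon\le1$ | $c\,\alpha^{-1/4}$ |
| 2 | $1/\ln(e^2/t)$ | $0<\varepsilon\le1/2$ | $c\,\varepsilon^{-1/4}$ |
| 3 | see (16) | $\varepsilon=\varepsilon_k$ | $c\sqrt{\log N_{\rm box}}$ |

Table 1: Gain over box coverings for $n=2$

**Example 1.** The inequality of arithmetic and geometric means gives $v=(\varepsilon/2)^{2/\alpha}$. Take $\tau=\sqrt v/2$, and let $k$ be the largest even integer not exceeding $2/\sqrt\alpha$. Then $\tau\le2^{-1/\alpha}\le2^{-k/2}$. For $|s|\le k/2$, the bound $\cosh u\le e^{u^2/2}$ gives
$$\omega(\tau2^s)+\omega(\tau2^{-s})=\varepsilon\,2^{-\alpha}\cosh(\alpha s\ln2)\le\varepsilon.$$
By Propositions 1(b) and 2, $N_{\rm det}\le128N_{\rm box}/\sqrt k$.

**Example 2.** Put $U=2/\varepsilon\ge4$. Convexity of $1/u$ gives $v=e^{4-2U}$. Take $\tau=e^{1-U}=\sqrt v/e$, and let $k$ be the largest even integer not exceeding $2\sqrt U$. Then $\tau\le2^{-k/2}$, and for $|s|\le k/2$,
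$$\omega(\tau2^s)+\omega(\tau2^{-s})=\frac{2(U+1)}{(U+1)^2-s^2\ln^22}\le\frac2U=\varepsilon.$$
Hence $N_{\rm det}\le32e^2N_{\rm box}/\sqrt k$.

**Example 3.** Let $q=1$ on $[0,4]$, and for $k=2,4,8,\dots$ put
$$q(u)=\begin{cases}4k^{-2}\,2^{2k-u},&2k\le u\le2k+2,\\ k^{-2},&2k+2\le u\le4k.\end{cases}$$
The function $q$ is continuous, positive, nonincreasing and integrable, and $2^uq(u)$ is nondecreasing. Define
$$\omega(2^{-u})=\psi(u)=\int_u^\infty q,\qquad\omega(0)=0.\tag{16}$$
Then $\omega'(2^{-u})=2^uq(u)/\ln2$, so $\omega$ is increasing and concave. The function $\psi$ is convex, and it is affine on each interval $[2k+2,4k]$.

**Proposition 4.** *Let $n\ge2$, let every $\omega_i$ be the function (16), and let $\varepsilon=\varepsilon_k=n\psi(3k)$ with $k\in\{4,8,16,\dots\}$. Then $2^{3nk-n}\le N_{\rm box}\le2^{3nk}$, and*
$$\frac{c_nN_{\rm box}}{k^{n-1}}\le N_{\rm ran}\le\frac{C_nN_{\rm box}}{k^{n-1}},\qquad N_{\rm det}\le\frac{C_nN_{\rm box}}{k^{n-2}}.$$
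*For $n=2$, moreover,*
$$\frac{c\,N_{\rm box}}{k^{\theta}}\le N_{\rm det}\le\frac{32\,N_{\rm box}}{\sqrt k}.$$
*In particular, for $n=2$ both $N_{\rm box}/N_{\rm det}$ and $N_{\rm det}/N_{\rm ran}$ tend to infinity with $k$.*

**Proof.** If $\sum_i\psi(u_i)\le n\psi(3k)$, then Jensen's inequality gives $\sum_iu_i\ge3nk$. Thus $v=2^{-3nk}$, and Proposition 1 gives the bounds for $N_{\rm box}$ and the lower bound for $N_{\rm ran}$.

Since $\psi$ is affine on $[5k/2,7k/2]$,
$$\sum_i\omega(2^{-3k+s_i})=\varepsilon\quad\text{whenever }|s_i|\le k/2\text{ and }\sum_is_i=0.\tag{17}$$
For $n=2$, this is condition (3) with $\tau=2^{-3k}=\sqrt v$. The two planar bounds follow from Propositions 2 and 3.

For general $n$, divide $P$ into $2^{4nk}$ dyadic cubes of side $2^{-4k}$, and fix one of them, $Q$. There are at least $c_nk^{n-1}$ integer vectors $s$ as in (17). For each of them, let $B_s\supset Q$ be the dyadic box with edges $2^{-3k+s_i}$.

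Consider the points of $B_s$ whose $i$-th coordinate shares exactly $3k-s_i$ initial digits with $Q$, for every $i$. They form a set of volume $2^{-n}v$, and these sets are disjoint for different $s$. So $G_Q=\bigcup_sB_s$ has volume at least $c_nvk^{n-1}$. By (17), every ball centred in $G_Q$ contains the closure of $Q$.

A sample of $N$ independent uniform points misses $G_Q$ with probability at most $\exp(-c_nNvk^{n-1})$. Taking $Q$ to be a cube whose closure contains a minimizer gives the upper bound for $N_{\rm ran}$. If $N\ge C_n/(vk^{n-2})$, a union bound shows that some sample meets every $G_Q$. This gives the upper bound for $N_{\rm det}$. □

For two variables, the largest possible gain of deterministic algorithms over box coverings therefore lies between constant multiples of $\log^{1/2}N_{\rm box}$ and $\log^{\theta}N_{\rm box}$. The value of $\theta$ produced by Lemma 1 is extremely close to 1, and we do not know whether $1/2$ is the true exponent. For $n\ge3$, Propositions 1 and 4 place the corresponding exponent between $n-2$ and $n-1$.
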